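# Trace-Stratified Direct Learning: The Exact Cost of Unknown Variances and Main Effects in Estimating Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) is estimated more precisely when patients with noisy outcomes receive less weight. Stabilized Direct Learning (SD-Learning) matches the oracle weights at a fixed distribution, provided that the variance estimate is uniformly consistent and satisfies a Donsker condition. We determine what is achievable when the variance functions and the main effect range over an arbitrary bounded class. The asymptotic minimax risk, relative to the oracle, is governed by an explicit constant. We find this constant for each covariate distribution, and also for the worst case over covariate distributions. A single estimator, Trace-Stratified D-Learning (TSD-Learning), attains all of these constants and gives uniformly valid Wald inference for any number of arms. It follows that uniform efficiency is possible if and only if the relevant nuisance classes are totally bounded in $L^1$ (one covariate distribution) or uniformly Glivenko–Cantelli (all covariate distributions). If only a variance common to the arms is hard to learn, the worst-case constant is $\cosh^2\gamma^*$, where $\gamma^*$ is the critical fat-shattering scale of the log-variance.

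## 1. Introduction

Patients differ in how they respond to treatment, and precision medicine tries to turn these differences into better decisions. An ITR assigns a treatment on the basis of a patient's covariates. Trials are expensive, so it matters how much of the information in a sample an estimated rule can use.

Some methods obtain a rule from an outcome regression (Qian and Murphy, 2011), and others maximize an estimate of its value (Zhao et al., 2012). D-Learning fits only the interaction of treatment and covariates (Tian et al., 2014; Qi and Liu, 2018), and AD-Learning does so for several arms (Qi et al., 2020). Shah, Fu and Kosorok (2021) added estimated inverse-variance weights, obtaining SD-Learning. Their Theorems 2 and 3 show that it has the same normal limit as the oracle weighted estimator. These theorems concern one fixed distribution. They require sup-norm consistency of the variance estimate, a Donsker condition, and a working model with no main effect.

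Weaker sufficient conditions are known in related models. Carroll (1982) and Robinson (1987) adapt to unknown heteroscedasticity at a fixed distribution. E-Learning (Mo and Liu, 2022) allows a main effect and is efficient when its nuisance models are correct. Cross-fitting removes Donsker conditions when the nuisance functions are learned well enough (Chernozhukov et al., 2018). Gu et al. (2026) require the approximation error and Rademacher critical radius of the variance model to vanish. Young and Shah (2024) optimize within a restricted family of robust estimators.

Less is known about what these conditions buy. Klaassen (1987) ties efficient estimation to consistent estimation of the influence function. Ritov and Bickel (1990) and Robins and Ritov (1997) show that information bounds can be unattainable in large models. Recent minimax results for general nuisance classes concern rates (Gu et al., 2026; Hu and Simchi-Levi, 2026). In our setting the rate is $n^{-1/2}$ with any bounded positive weights, so the whole benefit of reweighting lies in the constant. Kantorovich-type inequalities bound that constant for given weights (Watson, 1967). To our knowledge, its minimax value over all estimators has not been determined for a general nuisance class.

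This article determines that value. We construct an estimator that reaches the conclusion of Shah et al. without their consistency and Donsker assumptions, under slightly more than two moments, and with an unknown main effect allowed. We then show that it is exactly minimax for every nuisance class, including classes that cannot be learned uniformly. Efficiency at a fixed distribution, and over learnable classes, is what the work above would lead one to expect. The new results are the exact constants, their attainment by one estimator, and the necessity of the resulting conditions.

Several tools come from elsewhere. Our shattered sets are analogous to the independence tuples of Kerr and Li (2007). The main counting argument adapts one of Alon et al. (2021) to more than two labels. Prediction at a sharp scale from noiseless labels is due to Bartlett and Long (1998), and using all possible labelings of an unlabeled sample follows Hopkins et al. (2022). The two learnability conditions that emerge are those of Benedek and Itai (1991) and Alon et al. (1997). The lower bounds use hidden mixtures in the manner of Ritov and Bickel, together with Young measures (Ball, 1989).

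Section 2 reviews the models and develops TSD-Learning. Section 3 gives the theoretical results, Section 4 evaluates the constant in examples, and Section 5 discusses limitations. Proofs are in Web Appendices A and B.

## 2. Trace-Stratified Direct Learning (TSD-Learning)

We observe $n$ independent copies of $(X,A,R)$. The covariate $X$ has first coordinate 1 and lies in a compact set $\mathcal X$ that spans $\mathbb R^p$. The treatment is $A\in\{1,\dots,K\}$, with $\pi_a(x)=\Pr(A=a\mid X=x)$. Larger outcomes $R$ are better. Both $p$ and $K\ge2$ are fixed, and the usual consistency and unconfoundedness assumptions give the regression a causal meaning.

Let $u_1,\dots,u_K$ be the unit vertices of a regular simplex in $\mathbb R^{K-1}$, so that $\sum_au_a=0$ and $\sum_au_au_a^\top=\frac K{K-1}\mathrm{Id}$. Put $Y=KR/(K-1)$ and $Z=X\otimes u_A$. We write $\mathbb P_n$ for an empirical average and $\preceq$ for the positive semidefinite order.

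### 2.1 Background

Suppose that
$$
Y=m(X)+g(X)+Z^\top\beta+\epsilon,\qquad E(\epsilon\mid X,A)=0,\qquad \operatorname{var}(\epsilon\mid X,A)=v_A(X). \tag{1}
$$
The optimal ITR maximizes $(x\otimes u_a)^\top\beta$ over $a$. We treat two versions of (1) together.

**Model W** is the working model of SD-Learning. Here $m=g=0$. The propensity $\pi$ may be unknown, so observational data are included.

**Model T** is a randomized trial with a main effect, as in E-Learning. Here $\pi$ is known, $m$ will range over a chosen class, and $g$ is any function with supremum norm and Lipschitz constant at most 1. The term $g$ ensures that the main effect is unknown even if the class for $m$ is small.

Call $\eta=(\pi,m,v)$ the nuisance function. For one of its values $\theta=(\pi,m,v)$, set $\omega_a=\pi_a/v_a$. Let $\bar u=0$ in Model W and $\bar u=\sum_a\omega_au_a/\sum_a\omega_a$ in Model T. Define
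$$
J(\theta)=\sum_a\omega_a(u_a-\bar u)(u_a-\bar u)^\top,\qquad I(P)=E\big[XX^\top\otimes J\{\eta(X)\}\big].
$$
The oracle variance is $I(P)^{-1}$. In Model W, $I(P)$ is the matrix $U_0$ of Shah et al. In Model T, it is the efficient information of Mo and Liu.

### 2.2 Nuisance Classes and Pooling

**Assumption 1.** $E(XX^\top)\succeq c_X\mathrm{Id}$.

**Assumption 2.** $\eta$ takes values in $\Theta=\{(\pi,m,v):\pi_a\ge c_\pi,\ \sum_a\pi_a=1,\ |m|\le b,\ c_1\le v_a\le c_2\}$, with $b=0$ in Model W.

**Assumption 3.** $E|\epsilon|^{2+\delta}\le c_3$, where $0<\delta\le2$.

The constants $c_X,c_\pi,c_1,c_2,c_3$ are positive and fixed. Assumptions 1 and 2 are uniform versions of the rank, positivity and variance conditions of Shah et al. Assumption 3 makes the central limit theorem uniform. For the lower bounds only, we take $c_X$ small enough in terms of $\mathcal X$, and $c_3$ large enough in terms of $(b,c_1,c_2,\delta)$.

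A *nuisance class* is a nonempty set $\mathcal H$ of Borel maps $\mathcal X\to\Theta$. In Model T its members share the known $\pi$. To ensure measurability, we assume that some countable subclass approximates each member arbitrarily well on each finite set. This holds even for the class of all Borel maps.

Let $\mathcal P(\mathcal H)$ contain all laws satisfying (1) and Assumptions 1–3 with $\eta\in\mathcal H$. Let $\mathcal P(\mathcal H,P_X)$ contain those whose covariate law is a given $P_X$ satisfying Assumption 1.

Suppose that patients whose nuisance values have distribution $\mu$ cannot be told apart. They then behave like one group, with the pooled value $\bar\theta(\mu)$ given by
$$
\bar\pi_a=\int\pi_a\,d\mu,\qquad \bar m=\int m\,d\mu,\qquad \bar v_a=\frac1{\bar\pi_a}\int\pi_a\{v_a+(m-\bar m)^2\}\,d\mu .
$$
Define
$$
J(\mu)=\int J\,d\mu,\qquad \bar J(\mu)=J\{\bar\theta(\mu)\},\qquad \rho(\mu)=\lambda_{\max}\{\bar J(\mu)^{-1}J(\mu)\}.
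$$
The eigenvalues of $J(\mu)$ and $\bar J(\mu)$ are bounded above and away from zero. The function $\rho$ is weakly continuous on the compact set of probability measures on $\Theta$.

The following functions on $\Theta$ are called *relevant*.

| Setting | Relevant functions |
|---|---|
| Model W | $v_1,\dots,v_K$ |
| Model T, $K\ge3$ | $m,\ v_1,\dots,v_K$ |
| Model T, $K=2$ | $m,\ v_1/\pi_1+v_2/\pi_2$ |

**Proposition 1.** *Suppose that Model W holds, or that Model T holds and $\pi$ is $\mu$-almost surely constant. Then $\bar J(\mu)\preceq J(\mu)$. Equality holds if and only if every relevant function is $\mu$-almost surely constant.*

### 2.3 Stratification by Traces

A pattern $y\in\Theta^N$ is *$\varepsilon$-realized* at $x_1,\dots,x_N$ if some $\eta\in\mathcal H$ satisfies $\|\eta(x_i)-y_i\|<\varepsilon$ for all $i$. Points may be repeated. A finite nonempty set $F\subset\Theta$ is *$\varepsilon$-shattered* if, for every $N$, there are $N$ points at which all patterns in $F^N$ are $\varepsilon$-realized. It is *shattered* if this holds for every $\varepsilon>0$. Define
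$$
\kappa(\mathcal H)=\sup\{\rho(\mu):\mu\text{ is supported on a shattered set}\}. \tag{2}
$$
Any single value taken by a member of $\mathcal H$ forms a shattered set, so $\kappa(\mathcal H)\ge1$.

We now build strata that pool, approximately, only shattered sets. For each integer $l\ge1$, fix a finite set $\Lambda_l\subset\Theta$ such that every $\theta$ is at distance less than $1/l$ from its nearest point $[\theta]_l\in\Lambda_l$. The *trace* $T_l(x_1,\dots,x_N)$ is the set of patterns in $\Lambda_l^N$ that are $1/l$-realized at these points.

Set aside the first $M$ patients as anchors. Place $x$ and $x'$ in the same stratum if they lie in the same cube of a grid of mesh $1/M$ and
$$
T_l(X_1,\dots,X_M,x)=T_l(X_1,\dots,X_M,x')\quad\text{for all }l\le M.
$$
No outcomes are used. The number of strata is at most a finite $S(M)$ that does not depend on $\mathcal H$. In Model T, equal traces force $\|\pi(x)-\pi(x')\|<2/M$.

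Write $C(x)$ for the stratum containing $x$. For a new patient, let $\mu_C$ be the law of $\eta(X)$ given $X\in C$.

**Proposition 2.** *For every $\gamma>0$,*
$$
\lim_{M\to\infty}\ \sup_{P_X}\ \sup_{\eta\in\mathcal H}\ \Pr\{\rho(\mu_{C(X)})>\kappa(\mathcal H)+\gamma\}=0,
$$
*where the probability is over the anchors and an independent $X$.*

### 2.4 Implementation

Let $M\to\infty$ so slowly that $M=o(n)$ and $S(M)=n^{o(1)}$. All averages below omit the anchors.

1. Compute a pilot estimate $\tilde\beta$ by least squares of $Y$ on $Z$ with weights $w_A(X)$. Here $w_a=1$ in Model W and $w_a=1/\pi_a$ in Model T.

2. In each stratum $C$, let $\hat m_C$ be the mean pilot residual, clipped to $[-b-1,b+1]$. In Model W, set $\hat m_C=0$ instead. Let $\hat v_{aC}$ be the mean of $(Y-Z^\top\tilde\beta-\hat m_C)^2$ in arm $a$ of $C$, clipped to $[c_1,c_2+4(b+1)^2]$.

3. In Model W, set $\hat q_{aC}=u_a/\hat v_{aC}$. In Model T, let $\hat\pi_{aC}$ be the mean of $\pi_a(X)$ in $C$, and set
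$$
\hat\omega_{aC}=\frac{\hat\pi_{aC}}{\hat v_{aC}},\qquad \hat q_{aC}=\hat\omega_{aC}\Big(u_a-\frac{\sum_j\hat\omega_{jC}u_j}{\sum_j\hat\omega_{jC}}\Big).
$$

4. With $\hat h=w_A(X)\,X\otimes\hat q_{A\,C(X)}$, let $\hat\beta$ solve
$$
\mathbb P_n\big[\hat h\,\{Y-\hat m_{C(X)}-Z^\top\hat\beta\}\big]=0. \tag{3}
$$
Let $\hat I$ be the symmetric part of $\mathbb P_n(\hat hZ^\top)$.

Empty averages receive arbitrary values in their permitted ranges, and the solution of a singular system is set to zero. In Model W, (3) is SD-Learning with stratum variances as the fitted residual model.

## 3. Theoretical Results

The first theorem gives inference that is valid whether or not $\mathcal H$ is correctly specified.

**Theorem 1.** *Along every sequence of laws satisfying (1) and Assumptions 1–3, with nuisance functions in $\mathcal H$ or not,*
$$
\sqrt n\,\hat I^{1/2}(\hat\beta-\beta)\Rightarrow N(0,\mathrm{Id}).
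$$
*At each fixed such law, $\hat I\to I(P)$ in probability, and so $\sqrt n(\hat\beta-\beta)\Rightarrow N\{0,I(P)^{-1}\}$.*

The value lost by the fitted rule is at most $2\max_{\mathcal X}\|x\|\,\|\hat\beta-\beta\|$. It is therefore $O_P(n^{-1/2})$ uniformly.

For the main theorem we also need a constant for a fixed covariate law. A kernel $\nu=(\nu_x)$ is a *limit of $\mathcal H$ under $P_X$* if, for some sequence $\eta_j\in\mathcal H$, the law of $(X,\eta_j(X))$ converges weakly to $P_X(dx)\nu_x(d\theta)$. By compactness, every sequence has a subsequence with a limit. Put
$$
I_\nu=E\{XX^\top\otimes J(\nu_X)\},\qquad \bar I_\nu=E\{XX^\top\otimes\bar J(\nu_X)\},\qquad
\kappa(\mathcal H,P_X)=\sup_\nu\lambda_{\max}(\bar I_\nu^{-1}I_\nu), \tag{4}
$$
where the supremum is over all limits.

Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. The risk of an estimator $\check\beta$ relative to the oracle is
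$$
\mathcal R_n(\check\beta,\mathcal P)=\sup_{P\in\mathcal P}\ \sup_{c\ne0}\ E_P\,\ell\left[\frac{n\{c^\top(\check\beta-\beta)\}^2}{c^\top I(P)^{-1}c}\right].
$$

**Theorem 2.** *Let $\mathcal H$ be any nuisance class in Model W or T. Let $(\mathcal P,\kappa)$ be either $\{\mathcal P(\mathcal H),\kappa(\mathcal H)\}$ or $\{\mathcal P(\mathcal H,P_X),\kappa(\mathcal H,P_X)\}$. Then*
$$
\lim_{n\to\infty}\ \inf_{\check\beta}\mathcal R_n(\check\beta,\mathcal P)=\lim_{n\to\infty}\mathcal R_n(\hat\beta,\mathcal P)=E\,\ell(\kappa\chi_1^2).
$$
*The infimum is over all estimators, including those that depend on $\mathcal P$.*

Thus the best procedure needs, in the worst case, $\kappa$ times the oracle's sample size. TSD-Learning attains every constant $\kappa(\mathcal H,P_X)$ without knowing $P_X$. We say that *uniform efficiency* is possible if some estimator has limiting risk $E\ell(\chi_1^2)$ for every $\ell$. By Theorem 2 this means $\kappa=1$.

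To interpret this condition, recall that a real function class $\mathcal F$ *fat-shatters* $x_1,\dots,x_N$ at scale $\gamma$ if there are numbers $z_i$ with the following property: for every $s\in\{-1,1\}^N$, some $f\in\mathcal F$ has $s_i\{f(x_i)-z_i\}\ge\gamma$ for all $i$. Let $\gamma^*(\mathcal F)$ be the supremum of the positive scales at which $N$ can be arbitrarily large, or zero if there are none. Under the usual measurability conditions, a bounded class is uniformly Glivenko–Cantelli exactly when $\gamma^*=0$ (Alon et al., 1997).

**Lemma 1.** *For continuous $\phi:\Theta\to\mathbb R$,*
$$
2\gamma^*(\phi\circ\mathcal H)=\sup\big\{|\phi(\theta)-\phi(\theta')|:\{\theta,\theta'\}\text{ is shattered}\big\}.
$$

**Theorem 3.**

*(a) Uniform efficiency over $\mathcal P(\mathcal H,P_X)$ is possible if and only if $\phi\circ\mathcal H$ is totally bounded in $L^1(P_X)$ for every relevant $\phi$.*

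*(b) Uniform efficiency over $\mathcal P(\mathcal H)$ is possible if and only if $\gamma^*(\phi\circ\mathcal H)=0$ for every relevant $\phi$.*

*(c) Suppose that the members of $\mathcal H$ share the same $\pi$, that each has $v_1=\dots=v_K=v$, and that the class of functions $m$ has $\gamma^*=0$. Then*
$$
\kappa(\mathcal H)=\cosh^2\gamma^*\big(\{\log v:\eta\in\mathcal H\}\big).
$$

Parts (a) and (b) replace the consistency and Donsker assumptions by necessary and sufficient conditions. They also separate two-arm trials from larger ones. With two arms, only one combination of the variances has to be learnable. With three or more, each variance does.

## 4. Analytical Results: Three Nuisance Classes

Take $\mathcal X=\{1\}\times[0,1]^{p-1}$ with $p\ge2$. The first two examples are in the setting of Theorem 3(c).

### 4.1 Rough or Discontinuous Variances

A Hölder ball with any positive exponent is totally bounded in the supremum norm, so $\kappa(\mathcal H)=1$. This includes exponents below $(p-1)/2$, for which the ball is not Donsker under the uniform law. Variances with one jump at an unknown value of a covariate also have $\gamma^*=0$, although they cannot be estimated consistently in the supremum norm.

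### 4.2 Monotone Variances

If the variance is a nondecreasing function of one covariate, then $\gamma^*=0$ and $\kappa(\mathcal H)=1$.

Now let it be any Borel function of two covariates that is nondecreasing in each. Its values on a line of negative slope are unconstrained, so $\gamma^*=\frac12\log(c_2/c_1)$ and
$$
\kappa(\mathcal H)=\frac{(c_1+c_2)^2}{4c_1c_2}.
$$
For $c_2/c_1=9$ this equals $25/9$. In contrast, the class is totally bounded in $L^1(P_X)$ whenever the two covariates have a joint density. For each such law, the same estimator is uniformly efficient.

### 4.3 No Structure

In Model T, let $m$ and the $v_a$ be arbitrary Borel functions within the bounds of Assumption 2. For every $K$ and every randomization,
$$
\kappa(\mathcal H)=\begin{cases}(c_1+c_2+b^2)^2/(4c_1c_2),& b^2\le c_2-c_1,\\[2pt] 1+b^2/c_1,& b^2>c_2-c_1.\end{cases} \tag{5}
$$
The calculation is at the end of Web Appendix B.

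## 5. Discussion

Efficiency at each fixed distribution does not guarantee that any given sample size is large enough for a whole class of distributions. Theorem 2 measures the difference exactly. The only information that must be lost is the information lost by pooling nuisance values that the class can interleave arbitrarily finely.

The results have limitations. Assumption 3 asks for slightly more than the second moments used by Shah et al. The number of anchors grows very slowly, and traces may be hard to compute, so we make no claim about finite-sample performance. The worst covariate laws in our proof for $\kappa(\mathcal H)$ are discrete, and (4) is the appropriate constant for a particular population. Growing dimension, and an unknown propensity combined with an unknown main effect, are not covered.

## Web Appendix A

Here we prove Propositions 1 and 2, with one auxiliary lemma.

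**[Proof of Proposition 1]** In Model W,
$$
J(\mu)-\bar J(\mu)=\sum_a\left\{\int\frac{\pi_a}{v_a}\,d\mu-\frac{(\int\pi_a\,d\mu)^2}{\int\pi_av_a\,d\mu}\right\}u_au_a^\top .
$$
By Cauchy–Schwarz, each coefficient is nonnegative and vanishes exactly when $v_a$ is constant.

In Model T, write arm means as $t_a=t_0+u_a^\top\tau$, so that $\tau=\frac{K-1}K\sum_at_au_a$. If the information for $(t_a)$ is $\operatorname{diag}(\omega_a)$, then $J$ is the Schur complement for $\tau$ in the information for $(t_0,\tau)$. Inverting gives
$$
\Gamma(\theta):=J(\theta)^{-1}=\sum_av_aD_a,\qquad D_a=\Big(\frac{K-1}K\Big)^2\frac{u_au_a^\top}{\pi_a}.
$$
Since $\pi$ is constant,
$$
\bar J(\mu)^{-1}=\int\Gamma\,d\mu+\operatorname{var}_\mu(m)\sum_aD_a. \tag{6}
$$
With $H=J(\mu)^{-1}$, expanding the product shows that
$$
\int\Gamma\,d\mu-H=\int(\Gamma-H)\Gamma^{-1}(\Gamma-H)\,d\mu\succeq0 .
$$
So $\bar J(\mu)^{-1}\succeq H$, with equality exactly when $m$ and $\Gamma$ are constant.

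For $K=2$, $\Gamma=(v_1/\pi_1+v_2/\pi_2)/4$. For $K\ge3$, the Gram matrix of the matrices $u_au_a^\top$ has diagonal entries 1 and off-diagonal entries $(K-1)^{-2}$. They are therefore linearly independent, and $\Gamma$ is constant exactly when every $v_a$ is. ∎

**Lemma A1.** *Fix $l$. There is a constant $D$ with the following property. For every $N\ge2$ and every trace $T=T_l(x_1,\dots,x_N)$, one can assign sets $F_1(y),\dots,F_N(y)\subset\Lambda_l$ to each $y\in T$ so that:*

1. *each $F_i(y)$ is empty or $1/l$-shattered;*
2. *$F_i(y)$ depends only on $T$ and $y_1,\dots,y_{i-1}$;*
3. *the set $\mathcal E(y)=\{i:y_i\notin F_i(y)\}$ has at most $D\log N$ elements;*
4. *the tuple $\{F_1(y),\dots,F_N(y),\mathcal E(y)\}$ takes at most $\exp(D\log^2N)$ values as $y$ ranges over $T$.*

**[Proof of Lemma A1]** Let $\mathcal N$ be the family of nonempty subsets of $\Lambda_l$ that are not $1/l$-shattered. This family is finite. Hence there is a $d$ such that no trace on $d$ points contains $F^d$ for any $F\in\mathcal N$.

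For each $F\in\mathcal N$ we choose, at each position $i$, a label $e_{F,i}\in F$ to exclude. Call $i$ a mistake if $y_i=e_{F,i}$. If $F$ has one element, exclude it at every position. There are then fewer than $d$ mistakes.

Now let $k=|F|\ge2$. For $V\subset T$, say that $V$ fills a set $B$ of positions if its projection on $B$ contains $F^B$. Let $s(V)$ count the sets that $V$ fills, including the empty set when $V\neq\emptyset$. Then $s(T)\le(N+1)^d$.

At position $i$, put $V_f=\{z\in V:z_i=f\}$ for $f\in F$. A set filled by some $V_f$ omits $i$ and is filled by $V$. If all $k$ of the $V_f$ fill $B$, then $V$ also fills $B\cup\{i\}$. Therefore
$$
\sum_{f\in F}s(V_f)\le(k-1)\,\#\{B\not\ni i:V\text{ fills }B\}+\#\{B\ni i:V\text{ fills }B\}\le(k-1)s(V).
$$
Start with $V=T$ and go through the positions in order. Let $e_{F,i}$ minimize $s(V_f)$, breaking ties in a fixed way. After a mistake, replace $V$ by $V_{e_{F,i}}$. Otherwise leave $V$ unchanged.

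Each mistake multiplies $s(V)$ by at most $1-1/k$. Also $y\in V$ throughout, so $s(V)\ge1$. There are thus at most $kd\log(N+1)$ mistakes. Moreover, the positions of the mistakes determine the entire run.

Set $F_i(y)=\Lambda_l\setminus\{e_{F,i}:F\in\mathcal N\}$. This set omits an element of each $F\in\mathcal N$, so it is not in $\mathcal N$. That proves property 1, and property 2 holds by construction. The set $\mathcal E(y)$ is the union of the mistake sets, which proves property 3. Each mistake set has $\exp\{O(\log^2N)\}$ possible values, which proves property 4. ∎

**[Proof of Proposition 2]** We use the following immediate fact:

$(*)$ If every point of $F$ is within $\varepsilon'$ of an $\varepsilon$-shattered set $F'$, then $F$ is $(\varepsilon+\varepsilon')$-shattered.

Let $\kappa_l$ be the supremum in (2) taken over $1/l$-shattered sets. This sequence is nonincreasing and at least $\kappa(\mathcal H)$. Choose near-maximizers $\mu_l$ and a weak subsequential limit $\mu$. By $(*)$, every finite subset of the support of $\mu$ is shattered. Measures on such subsets approximate $\mu$ weakly, so $\lim\kappa_l=\rho(\mu)\le\kappa(\mathcal H)$. Hence $\kappa_l\to\kappa(\mathcal H)$.

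By uniform continuity of $\rho$, we can fix $l\ge2$ with this property: $\rho(\mu)\le\kappa(\mathcal H)+\gamma$ whenever $\mu$ is within 1-Wasserstein distance $(1+\operatorname{diam}\Theta)/l$ of a measure on a $1/l$-shattered set.

Let $M\ge l$ and $N=M+1$. Apply Lemma A1 to $N$ independent draws from $P_X$, with labels $y_i=[\eta(X_i)]_l$. By property 3, some fixed position $i$ has $\Pr\{y_i\notin F_i(y)\}\le D\log N/N$.

Put $x$ in that position and the anchors in the others, and call the resulting set $F(x)$. Given the anchors and $\eta$, property 2 shows that $F(x)$ depends on $x$ only through its trace. It is therefore constant on each stratum. By exchangeability,
$$
\Pr\big\{[\eta(X)]_l\notin F(X)\big\}\le D\log N/N. \tag{7}
$$

Consider a stratum $C$ on which the event in (7) has conditional probability at most $1/l$. Its set $F(x)$ is nonempty, hence $1/l$-shattered. Move $\eta(X)$ to $[\eta(X)]_l$ when that point lies in $F(X)$, and to a fixed element of $F(X)$ otherwise. The mean displacement is at most $(1+\operatorname{diam}\Theta)/l$, so $\rho(\mu_C)\le\kappa(\mathcal H)+\gamma$.

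By (7) and Markov's inequality, the remaining strata have expected total probability at most $lD\log N/N$. This tends to zero and depends on neither $P_X$ nor $\eta$. ∎

## Web Appendix B

Here we prove Lemma 1, Theorems 1–3 and formula (5).

**[Proof of Lemma 1]** Let $\Delta$ be the supremum in the statement. By continuity of $\phi$, a shattered pair gives arbitrarily large fat-shattered sets at every scale below $|\phi(\theta)-\phi(\theta')|/2$. Thus $2\gamma^*\ge\Delta$.

Conversely, let $2\gamma>\Delta$. For some $l$, any two points within $1/l$ of the same $1/l$-shattered set have $\phi$-values differing by less than $2\gamma$. Otherwise $(*)$ and compactness would give a shattered pair with difference at least $2\gamma$.

Suppose that $N$ points are fat-shattered at scale $\gamma$. For each sign pattern choose a witness $\eta$, and apply Lemma A1 to its rounded values. Two sign patterns with the same tuple in property 4 must agree outside $\mathcal E(y)$. Hence $2^N\le 2^{D\log N}\exp(D\log^2N)$, which bounds $N$. ∎

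**[Proof of Theorem 1]** Condition on the anchors. The bounds below are uniform in the anchors and the law. Since $M=o(n)$, we may write $n$ for the number of remaining patients. Ignore strata of probability zero.

Put $S=S(M)$, $r=Y-Z^\top\beta$, $1_{Ca}=1\{X\in C,A=a\}$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Both $E|r|^{2+\delta}$ and $E(r^2\mid X,A)$ are bounded. In both models $E\{w_A(X)Zr\}=0$, and $E\{w_A(X)ZZ^\top\}$ is uniformly positive definite. Hence $\tilde\beta-\beta=O_P(n^{-1/2})$.

*Stratum estimates.* Define the targets
$$
m_C^\circ=E(r\mid C),\qquad v_{aC}^\circ=E\{(r-m_C^\circ)^2\mid C,A=a\},\qquad \pi^\circ_{aC}=E\{\pi_a(X)\mid C\}.
$$
They lie in the permitted ranges. Form $q^\circ$ and $h^\circ$ from them as in Steps 3 and 4. Let $e_C=|\hat m_C-m_C^\circ|+\max_a\|\hat q_{aC}-q^\circ_{aC}\|$, which is bounded.

For independent centered variables and $1\le s\le2$, von Bahr and Esseen (1965) give $E|\sum_i\xi_i|^s\le2\sum_iE|\xi_i|^s$. Take $s=1+\delta/2$ and $\zeta=\delta/(6+3\delta)$. Then the empirical means of $1_{Ca}r^j$, for $j=0,1,2$, and of $1_C\pi_a$ have maximal error $O_P(Sn^{-3\zeta})$. Using pilot residuals changes these means by $O_P(n^{-1/2})$.

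It follows that $e_C=O_P(Sn^{-2\zeta})$ uniformly over strata with $P(C)\ge n^{-\zeta}$. Using boundedness on the other strata,
$$
\max_C P(C)^{1/2}e_C=O_P(n^{-\zeta/2}). \tag{8}
$$

*Linearization.* The estimating function in (3), evaluated at $\beta$, has mean zero for any fixed values of the stratum estimates. In Model W this holds because $r=\epsilon$. In Model T it holds because $\sum_a\hat q_{aC}=0$. Therefore
$$
\begin{aligned}
&\sqrt n\,\mathbb P_n\{\hat h(r-\hat m)-h^\circ(r-m^\circ)\}\\
&\quad=\sum_{C,a}\Big[\mathbb G_n(1_{Ca}w_aXr)\otimes(\hat q_{aC}-q_{aC}^\circ)-\mathbb G_n(1_{Ca}w_aX)\otimes(\hat m_C\hat q_{aC}-m_C^\circ q_{aC}^\circ)\Big].
\end{aligned}
$$
Each $\mathbb G_n$ term has second moment $O\{P(C)\}$. By (8), the sum is $O_P(Sn^{-\zeta/2})=o_P(1)$. Likewise $\sum_C\mathbb P_n(C)e_C=o_P(1)$, so $\mathbb P_n(\hat hZ^\top)=E(h^\circ Z^\top)+o_P(1)$.

*Variance.* On a stratum, $X$ and $g(X)$ vary by $O(1/M)$, as does $\pi(X)$ in Model T. With bars denoting the quantities for $\bar\theta(\mu_C)$, we have on $C$
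$$
v_{aC}^\circ=\bar v_a+O(1/M),\qquad h^\circ=X\otimes(u_A-\bar u)/\bar v_A+O(1/M).
$$
Thus both $E(h^\circ Z^\top)$ and $\operatorname{var}\{h^\circ(r-m^\circ)\}$ equal $\bar I_n+O(1/M)$, where
$$
\bar I_n=E\{XX^\top\otimes\bar J(\mu_{C(X)})\}.
$$
The eigenvalues of $\bar I_n$ are bounded above and away from zero. Lyapunov's theorem gives
$$
\sqrt n\,\bar I_n^{1/2}(\hat\beta-\beta)\Rightarrow N(0,\mathrm{Id}),\qquad \hat I-\bar I_n\to0\text{ in probability}, \tag{9}
$$
along every sequence of laws and anchors. This proves the first claim.

Now fix the law. For bounded Borel $f$ and continuous $f'$,
$$
E\big|f(X)-E\{f(X)\mid C(X)\}\big|\le2\|f-f'\|_{L^1(P_X)}+o(1),
$$
because the diameters of the strata tend to zero. Continuous functions are dense in $L^1(P_X)$. Hence $\bar\theta(\mu_{C(X)})\to\eta(X)$ in $L^1$, and $\bar I_n\to I(P)$. ∎

The lower bounds need outcome distributions whose mixtures carry no information beyond their pooled mean and variance.

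**Lemma B1.** *There are a finite set $G\subset\mathbb R$, a number $t_*>0$, and probability vectors $Q_t(\cdot\mid m,v,\bar m,\bar v)$ on $G$, defined for*
$$
|t|\le t_*,\qquad |m|,|\bar m|\le b,\qquad c_1\le v\le c_2,\qquad c_1\le\bar v\le c_2+4b^2,
$$
*with the following properties.*

1. *They are bounded away from zero, and are quadratic in $t$ with continuous coefficients.*
2. *They have mean $m+t$ and variance $v$.*
3. *If $(m,v)$ is random with $Em=\bar m$ and $E\{v+(m-\bar m)^2\}=\bar v$, the mixture $\bar Q_t=EQ_t$ has score $(y-\bar m)/\bar v$ at $t=0$.*

**[Proof of Lemma B1]** We require $Q_0$ to have mean $m$, variance $v$, and third moment about $\bar m$ equal to zero. The corresponding raw moments form a compact subset of the open set $\{z\in\mathbb R^3:z_2>z_1^2\}$. Each point of this open set is the moment vector of a two-point law.

Surround each required moment vector by a small simplex in the open set, and use compactness. This gives a finite $G$ such that all required vectors are interior to the convex hull of $\{(y,y^2,y^3):y\in G\}$. The mean map of the exponential family on $G$ with these three statistics is a diffeomorphism onto that interior. Its inverse supplies a positive, continuous choice of $Q_0$.

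Fix three points of $G$. Away from them, set $Q_t(y)=\{1+t(y-\bar m)/\bar v\}Q_0(y)$. Choose the remaining three masses so that the total mass is 1, the mean is $m+t$ and the variance is $v$. This is a nonsingular Vandermonde system, and at $t=0$ it returns $Q_0$. Properties 1 and 2 follow for small $t_*$.

For property 3, compare $\bar Q_t$ with $\{1+t(y-\bar m)/\bar v\}\bar Q_0$. They agree away from the three points. Their moments of orders $0,1,2$ about $\bar m$ are $(1,t,\bar v+t^2)$ and $(1,t,\bar v)$, respectively. They therefore differ by $O(t^2)$. ∎

**[Proof of Theorem 2]** We first bound the risk of $\hat\beta$ from above, and then the risk of every estimator from below.

*Step 1: upper bound over all covariate laws.* By (9), it suffices for the upper bounds to show that, along every sequence $P_n\in\mathcal P$,
$$
I(P_n)\preceq\{\kappa+o_P(1)\}\bar I_n. \tag{10}
$$
Since $X$ varies by $O(1/M)$ on each stratum,
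$$
I(P_n)=\sum_CP_n(C)\,E(XX^\top\mid C)\otimes J(\mu_C)+O(1/M).
$$
By Proposition 2, $J(\mu_C)\preceq\{\kappa(\mathcal H)+\gamma\}\bar J(\mu_C)$ except on strata of total probability $o_P(1)$. Since $\gamma$ is arbitrary and $\bar I_n$ is uniformly positive definite, (10) follows.

*Step 2: upper bound for fixed $P_X$.* Take any sequence of anchors, and pass to a subsequence along which $\eta_n$ has a limit $\nu$ and $\bar I_n$ converges. Then $I(P_n)\to I_\nu$. In Model T, the $\pi$-coordinate of $\nu_x$ equals $\pi(x)$ almost surely, because the law of $(X,\pi(X))$ does not change.

For $e\in\mathbb R^{K-1}$, define
$$
\Phi(\theta,e,\xi)=\begin{cases}\sum_a\pi_a(2\xi_au_a^\top e-\xi_a^2v_a)&\text{in Model W},\\[2pt]
\sum_a\big[2\xi_au_a^\top e-\xi_a^2\{v_a+(m-\xi_0)^2\}/\pi_a\big]&\text{in Model T},\end{cases}
$$
with the constraint $\sum_{a=1}^K\xi_a=0$ in Model T. Maximizing a quadratic gives
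$$
e^\top\bar J(\mu)e=\max_\xi\int\Phi(\theta,e,\xi)\,\mu(d\theta), \tag{11}
$$
provided in Model T that $\pi$ is $\mu$-constant. For $\mu=\mu_C$ and bounded $\xi$, the inequality "$\ge$" holds up to $O(1/M)$.

Fix $c$, let $e(x)=(x^\top\otimes\mathrm{Id})c$, and let $\xi(\cdot)$ be continuous. The strata shrink, so
$$
c^\top\bar I_nc\ \ge\ E\,\Phi\{\eta_n(X),e(X),\xi(X)\}-o(1)\ \longrightarrow\ E\int\Phi\{\theta,e(X),\xi(X)\}\,\nu_X(d\theta).
$$
The maximizer in (11) for $\nu_x$ and $e(x)$ can be taken bounded and measurable in $x$. Approximating it boundedly in probability by continuous functions gives $\lim\bar I_n\succeq\bar I_\nu$. By (4), this proves (10).

*Step 3: a pooled experiment.* Take $c_3\ge(\operatorname{diam}G)^{2+\delta}$. Consider any covariate law $P_X$ satisfying Assumption 1 and any kernel $\nu$, with $\pi$ being $\nu_x$-constant in Model T. Bars now refer to $\bar\theta(\nu_x)$. Choose $c$ such that
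$$
\frac{c^\top\bar I_\nu^{-1}c}{c^\top I_\nu^{-1}c}=\lambda_{\max}(\bar I_\nu^{-1}I_\nu)=:\lambda_\nu,
$$
and set $\beta_1=\bar I_\nu^{-1}c$. Let $t_a(x)=g_1(x)+(x\otimes u_a)^\top\beta_1$, where $g_1=0$ in Model W and $g_1$ is Lipschitz in Model T. For $|s|\le s_0$, with $s_0$ small, define
$$
f_s(a,y\mid x,\theta)=\pi_a\,Q_{s\,t_a(x)}\{y\mid m,v_a,\bar m(x),\bar v_a(x)\}. \tag{12}
$$

Let $\bar P_s$ have covariate law $P_X$ and conditional probabilities $\int f_s(a,y\mid x,\theta)\nu_x(d\theta)$. Given $X=x$ and $A=a$, the mixing law is $\pi_a\nu_x(d\theta)/\bar\pi_a(x)$. In both models it satisfies the hypothesis of property 3 of Lemma B1.

The conditional probabilities are bounded below and quadratic in $s$ with bounded coefficients. So $\bar P_s$ is differentiable in quadratic mean at zero, with Fisher information
$$
\iota=E\sum_a\frac{\bar\pi_a(X)}{\bar v_a(X)}\,t_a(X)^2 .
$$
In Model W, $\iota=\beta_1^\top\bar I_\nu\beta_1$. In Model T, this is the infimum of $\iota$ over $g_1$, since Lipschitz functions are dense in $L^2(P_X)$.

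We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For such a family, any estimators $\check s_n$ and any bowl-shaped loss $L$, it implies
$$
\liminf_n\sup_{|s|\le s_0}E_sL\{\sqrt n(\check s_n-s)\}\ge EL\{N(0,1/\iota)\}.
$$
Randomized estimators are covered by attaching an independent uniform variable to each observation.

Fix a sequence $\check\beta$. Suppose that we find possibly randomized estimators $\check\beta'$ in the pooled experiment with
$$
\mathcal R_n(\check\beta,\mathcal P)\ \ge\ \sup_{|s|\le s_0}E_{\bar P_s}\,\ell\left[\frac{n\{c^\top(\check\beta'-s\beta_1)\}^2}{c^\top I_\nu^{-1}c}\right]-\frac1n. \tag{13}
$$
Apply the theorem to $\check s_n=c^\top\check\beta'/c^\top\beta_1$, and then let $\iota$ approach its infimum. Since $c^\top\beta_1=\beta_1^\top\bar I_\nu\beta_1=c^\top\bar I_\nu^{-1}c$, we obtain
$$
\liminf_n\mathcal R_n(\check\beta,\mathcal P)\ge E\,\ell(\lambda_\nu\chi_1^2). \tag{14}
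$$
It remains to establish (13) for enough kernels. We will use that $\sup_z|\ell(\lambda z)-\ell(z)|\to0$ as $\lambda\to1$.

*Step 4: lower bound for fixed $P_X$.* Let $\eta_j\in\mathcal H$ have limit $\nu$. Let $P_{j,s}$ have conditional probabilities $f_s\{a,y\mid x,\eta_j(x)\}$. For small $s_0$ this law is in $\mathcal P(\mathcal H,P_X)$, with $\beta=s\beta_1$ and $g=sg_1$. Also $I(P_{j,s})\to I_\nu$.

For continuous $\psi$ and $f\in L^1(P_X)$,
$$
E\big[f(X)\psi\{\eta_j(X)\}\big]\to E\Big\{f(X)\int\psi\,d\nu_X\Big\}. \tag{15}
$$
This holds for continuous $f$ by definition, and extends by density because $P_X$ is fixed. The function (12) is continuous in $(\theta,\bar m,\bar v_a,t_a)$. By Stone–Weierstrass, it is a uniform limit of finite sums of products $f(x)\psi(\theta)$.

Hence the conditional probabilities of $P_{j,s}$ converge weak-\* in $L^\infty(P_X)$ to those of $\bar P_s$. They are bounded, and product functions span a dense subspace of $L^1(P_X^n)$. So for fixed $n$ their $n$-fold products also converge weak-\*. The expectation of every bounded statistic therefore converges as $j\to\infty$.

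This gives (13) with $\check\beta'=\check\beta$. Taking the supremum over $\nu$ in (14) gives the bound with $\kappa(\mathcal H,P_X)$.

*Step 5: lower bound over all covariate laws.* Take
$$
c_X<\min_{x^1\in\mathcal X}\ \max_{x^2,\dots,x^p\in\mathcal X}\ \lambda_{\min}\Big(p^{-1}\sum_jx^jx^{j\top}\Big).
$$
The right side is positive, because $\mathcal X$ is compact, spans $\mathbb R^p$ and omits zero. Let $\mu$ be supported on a shattered set $F$ with $k$ elements.

By the pigeonhole principle and compactness, there is an $x^1\in\mathcal X$ such that the points in the definition of shattering can always be taken arbitrarily close to $x^1$. Choose $x^2,\dots,x^p$ to attain the maximum above.

We next prevent the values at $x^2,\dots,x^p$ from revealing the pattern. For each pattern in $F^{N'}$, choose a function that $\varepsilon$-realizes it. Classify the patterns by the values of these functions at $x^2,\dots,x^p$, rounded to accuracy $\varepsilon$. One class contains a fraction of the patterns that is bounded below independently of $N'$.

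For $k\ge2$, Karpovsky and Milman (1978) show that a subset of $F^{N'}$ with more than $\sum_{j<N}\binom{N'}j(k-1)^{N'-j}$ elements projects onto all of $F^N$ on some $N$ coordinates. This threshold is $o(k^{N'})$, so the result applies to our class for large $N'$. The case $k=1$ is trivial.

By compactness of $\Theta^{p-1}$, there are therefore $\theta^2,\dots,\theta^p$ with the following property. For every $\varepsilon$ and $N$, there are points $x_1,\dots,x_N$ within $\varepsilon$ of $x^1$ and functions $\eta_z\in\mathcal H$, $z\in F^N$, with
$$
\|\eta_z(x_i)-z_i\|<\varepsilon\quad(i\le N),\qquad \|\eta_z(x^j)-\theta^j\|<\varepsilon\quad(2\le j\le p).
$$
For small $\varepsilon$, the $x_i$ differ from $x^2,\dots,x^p$, and they are distinct if $k\ge2$.

Apply Step 3 with $P_X$ uniform on $x^1,\dots,x^p$, with $\nu_{x^1}=\mu$, and with $\nu_{x^j}$ the point mass at $\theta^j$ for $j\ge2$. Since the $x^j$ form a basis, $I_\nu$ and $\bar I_\nu$ are simultaneously congruent to block diagonal matrices with first blocks $J(\mu)$ and $\bar J(\mu)$. Thus $\lambda_\nu\ge\rho(\mu)$.

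Define $P_{z,s}$ as follows. The covariate is each of $x^2,\dots,x^p$ with probability $1/p$. Otherwise it is $x_i$, with $i$ uniform on $\{1,\dots,N\}$. Given $X=x$, draw $(A,Y)$ from (12) with $\theta=\eta_z(x)$, using $\bar m(x^1)$ and $\bar v_a(x^1)$ at the points $x_i$. For small $\varepsilon$, this law belongs to $\mathcal P(\mathcal H)$ and has $\beta=s\beta_1$.

Fix $n$ and draw the $z_i$ independently from $\mu$. As $\varepsilon\to0$ and $N\to\infty$, the following hold uniformly in $|s|\le s_0$.

- $I(P_{z,s})\to I_\nu$ in probability, by the law of large numbers.
- The conditional law at $x_i$ is within $o(1)$ in total variation of $f_s(\cdot\mid x^1,z_i)$. At $x^j$, for $j\ge2$, it is within $o(1)$ of $f_s(\cdot\mid x^j,\theta^j)$.
- The probability that an index $i$ occurs twice in the sample is at most $n^2/N$. If none does, the labels of the sampled indices are independent draws from $\mu$.

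Averaged over $z$, the sample is therefore within $o(1)$ in total variation of the following one. Draw $n$ observations from $\bar P_s$, and replace each occurrence of $x^1$ by $x_i$ with an independent uniform index $i$. This replacement does not depend on $s$.

Let $\check\beta'$ be $\check\beta$ applied after the replacement. The supremum risk is at least the risk averaged over $z$. Choosing $\varepsilon$ small and $N$ large for each $n$ gives (13). Taking the supremum over $\mu$ in (14) gives the bound with $\kappa(\mathcal H)$.

The lower bounds hold for every estimator sequence, including near-minimizers of $\mathcal R_n$. Together with Steps 1 and 2, they prove the theorem. ∎

**[Proof of Theorem 3]** (a) Since $X\neq0$, Proposition 1 shows that $\kappa(\mathcal H,P_X)=1$ exactly when the following holds: for every limit $\nu$, each relevant $\phi$ is $\nu_x$-constant for almost every $x$. If $\eta_j$ has limit $\nu$, then (15) gives
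$$
E\Big[\phi\{\eta_j(X)\}-\int\phi\,d\nu_X\Big]^2\to E\operatorname{var}_{\nu_X}(\phi).
$$
Also $\int\phi\,d\nu_X$ is the weak $L^2$ limit of $\phi\circ\eta_j$. So $\phi$ is $\nu_x$-constant almost everywhere exactly when $\phi\circ\eta_j$ converges in $L^2$. Every sequence has a subsequence with a limit, so the condition is relative compactness of $\phi\circ\mathcal H$ in $L^2$. For a bounded class, this is total boundedness in $L^1$.

(b) If the members of $\mathcal H$ share one propensity function, then $\pi$ is constant on each shattered set, since all of its elements are approximately realized at a common point. By Proposition 1, $\kappa(\mathcal H)=1$ exactly when every relevant function is constant on every shattered set. Nonempty subsets of shattered sets are shattered, so Lemma 1 finishes the proof.

(c) On a shattered set $\pi$ is constant, and so is $m$ by Lemma 1. Hence $\rho(\mu)=\int v\,d\mu\int v^{-1}d\mu$. Let $v_-$ and $v_+$ be the extreme values of $v$ on the set. The inequality $1/v\le(v_-+v_+-v)/(v_-v_+)$ gives the Kantorovich bound
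$$
\rho(\mu)\le\frac{(v_-+v_+)^2}{4v_-v_+}=\cosh^2\Big(\tfrac12\log\frac{v_+}{v_-}\Big).
$$
Equal masses at the extremes attain it. Now apply Lemma 1 with $\phi=\log v_1$. ∎

**[Proof of (5)]** On a shattered set, apply a congruence in (6) so that $\sum_aD_a=\mathrm{Id}$. This leaves $\rho$ unchanged. Then $c_1\mathrm{Id}\preceq\Gamma\preceq c_2\mathrm{Id}$. With $B=\int\Gamma\,d\mu$,
$$
\bar J(\mu)^{-1}\preceq B+b^2\mathrm{Id},\qquad J(\mu)\preceq\frac{(c_1+c_2)\mathrm{Id}-B}{c_1c_2}.
$$
Consequently
$$
\rho(\mu)\le\max_{c_1\le z\le c_2}\frac{(z+b^2)(c_1+c_2-z)}{c_1c_2},
$$
and this maximum is the right side of (5).

For equality, let $m=\pm b$ with equal probabilities. Let all arms share a variance in $\{c_1,c_2\}$ whose mean is the maximizing $z$. Take the $\pi$-coordinate to be a limit of $\pi(x)$ along distinct points. The support of this measure is shattered, because $m$ and $v$ are unrestricted. ∎
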